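# Fitzpatrick's problem: a short proof of the Bauschke–McLaren–Sendov theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fitzpatrick asked which monotone sets $A$ are recovered from their Fitzpatrick function through the identity $A=G_{F_A}$. For nonempty monotone sets over a reflexive Banach space, Bauschke, McLaren, and Sendov showed that the identity holds if $A$ is the intersection of its monotone polar and its closed convex hull. They also showed that, on the real line, both properties are equivalent to $A$ being closed and connected.

We give a short proof of these results, based on the observation that $z\in G_{F_A}$ exactly when the origin minimizes $F_{A-z}$. The only result needed from convex analysis is the separation theorem. The proof uses no Fenchel conjugates, representable sets, or maximal monotone extensions.

**2020 Mathematics Subject Classification:** Primary 47H05; Secondary 26B25, 52A41.

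**Keywords:** Connected set, Fitzpatrick function, monotone polar, monotone set.

## 1 The fixed point problem: Introduction

In what follows, $X$ is a real reflexive Banach space and $Z:=X\times X^*$. For $z=(x,x^*)$ and $w=(y,y^*)$ in $Z$, put
$$p(z):=\langle x|x^*\rangle \quad\text{and}\quad [z,w]:=\langle x|y^*\rangle+\langle y|x^*\rangle .$$
The form $[\cdot,\cdot]$ is symmetric and bilinear, and
$$p(z\pm w)=p(z)\pm[z,w]+p(w). \tag{1.1}$$
The *polar* of a set $A\subset Z$, due to Martínez-Legaz and Svaiter [4], is
$$A^\mu:=\{z\in Z \mid (\forall a\in A)\ p(z-a)\ge0\},$$
and $A$ is *monotone* if $A\subset A^\mu$. Translates of monotone sets are monotone. The next two objects were introduced by Fitzpatrick [2].

**Definition 1.1** Let $A\subset Z$ be nonempty and monotone. Its *Fitzpatrick function* $F_A\colon Z\to\left]-\infty,+\infty\right]$ is given by
$$F_A(h):=\sup_{a\in A}\big([h,a]-p(a)\big)=p(h)-\inf_{a\in A}p(h-a). \tag{1.2}$$
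The set $G_{F_A}$ consists of all $(x,x^*)\in Z$ such that $(x^*,x)\in\partial F_A(x,x^*)$.

When $h\in A$, the infimum in (1.2) is zero, so
$$F_A=p\quad\text{on }A. \tag{1.3}$$
In particular, $F_A$ is proper, and the definition of a subgradient reads
$$z\in G_{F_A}\quad\Leftrightarrow\quad(\forall h\in Z)\quad F_A(z)\le F_A(z+h)-[h,z]. \tag{1.4}$$

Problem 5.2 of [2] is to describe the monotone sets satisfying $A=G_{F_A}$. The main theorem of Bauschke, McLaren, and Sendov on this problem [1, Theorem 7.4 and Corollary 8.7] states that, for nonempty monotone $A$,
$$A=A^\mu\cap\overline{\operatorname{conv}}\,A\quad\Rightarrow\quad A=G_{F_A}, \tag{1.5}$$
and that for $X=\mathbb R$ each of these identities holds if and only if $A$ is closed and connected. The implication (1.5) is proved there for Euclidean spaces, and its validity in reflexive spaces is noted in [1, Remark 7.5].

The proof in [1] quotes the inclusion $A\subset G_{F_A}$ from [2]. It shows that $G_{F_A}$ is closed and contained in $A^\mu$ by means of Fenchel conjugation and the representability theory of [4]. On the real line, it applies Minty's theorem to a maximal monotone extension of $A$ and computes $A^\mu$ in four cases. García Ramos, Martínez-Legaz, and Simons [3, Theorem 6] later proved the inclusions behind (1.5) for general symmetric bilinear forms, using the conjugate of $F_A$ and the Fenchel–Moreau theorem.

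Our objective is to prove the whole theorem directly from (1.2). After a translation, membership in $G_{F_A}$ becomes minimality at the origin, and each step that involves a Fitzpatrick function reduces to one line of inequalities. On the real line, the linear functional $(x,x^*)\mapsto x+x^*$ replaces both Minty's theorem and the computation of the polar. Remarks 3.4 and 4.3 identify the ideas retained from earlier work.

Section 2 contains the minimality criterion. We prove (1.5) in Section 3 and treat $X=\mathbb R$ in Section 4.

## 2 The fixed point problem: Auxiliary results

**Fact 2.1 (separation)** *Let $B\subset Z$ be nonempty. If $\sup_{b\in B}[h,b]\ge0$ for every $h\in Z$, then $0\in\overline{\operatorname{conv}}\,B$.*

*Proof.* A point outside a closed convex set is strongly separated from it by a continuous linear functional; see, e.g., [6, Theorem 3.4(b)]. By reflexivity, every such functional on $Z$ has the form $[h,\cdot]$. ∎

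The translation rule (2.1) below is standard; see, e.g., [4].

**Proposition 2.2** *Let $A\subset Z$ be nonempty and monotone, and let $z\in Z$. Then $z\in G_{F_A}$ if and only if $0$ minimizes $F_{A-z}$.*

*Proof.* By (1.2) and (1.1),
$$F_{A-z}(h)=p(h)-\inf_{a\in A}p(z+h-a)=F_A(z+h)-[h,z]-p(z). \tag{2.1}$$
Now compare with (1.4). ∎

## 3 The fixed point problem: The sufficient condition

**Proposition 3.1** *Let $A\subset Z$ be nonempty and monotone. Then $\overline A\subset G_{F_A}$.*

*Proof.* Let $z\in\overline A$ and $B:=A-z$, and take $b_n\in B$ with $b_n\to0$. Every $b\in B$ satisfies $p(b)=\lim p(b-b_n)\ge0$. Hence, for every $h\in Z$,
$$F_B(0)\le 0=\lim\big([h,b_n]-p(b_n)\big)\le F_B(h). \tag{3.1}$$
Proposition 2.2 gives $z\in G_{F_A}$. ∎

**Proposition 3.2** *Let $A\subset Z$ be nonempty and monotone. Then $G_{F_A}\subset A^\mu\cap\overline{\operatorname{conv}}\,A$.*

*Proof.* Let $z\in G_{F_A}$ and $B:=A-z$, so that $0$ minimizes $F_B$. For every $b\in B$, (1.2) and (1.3) give
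$$-p(b)\le F_B(0)\le F_B(b)=p(b). \tag{3.2}$$
Thus $F_B(0)$ is finite and $p\ge0$ on $B$. The latter means that $z\in A^\mu$. Next, for every $h\in Z$,
$$F_B(0)\le F_B(h)\le F_B(0)+\sup_{b\in B}[h,b]. \tag{3.3}$$
By Fact 2.1, $0\in\overline{\operatorname{conv}}\,B$, that is, $z\in\overline{\operatorname{conv}}\,A$. ∎

The first part of the theorem follows at once.

**Theorem 3.3 (Bauschke–McLaren–Sendov)** *Let $X$ be a real reflexive Banach space, and let $A\subset X\times X^*$ be nonempty and monotone. If $A=A^\mu\cap\overline{\operatorname{conv}}\,A$, then $A=G_{F_A}$.*

*Proof.* Propositions 3.1 and 3.2 yield $A\subset G_{F_A}\subset A^\mu\cap\overline{\operatorname{conv}}\,A=A$. ∎

**Remark 3.4**

(i) Proposition 3.2 is [1, Corollary 7.3]. Line (3.3) is a direct form of the separation argument in [1, Proposition 7.2]. Lines (3.1) and (3.2) replace the appeals to [2] and [4].

(ii) The same proof covers the generality of [3], where $Z$ is any real vector space with a symmetric bilinear form and $p(z)=\frac12[z,z]$. Fact 2.1 holds there if the closure is taken in the weak topology of the form. Using $b_n=0$ in (3.1), we obtain $A\subset G_{F_A}\subset A^\mu\cap\overline{\operatorname{conv}}\,A$ for that closure.

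## 4 The fixed point problem and connectedness when $X=\mathbb R$

Now let $X=\mathbb R$. We give $Z=\mathbb R^2$ the coordinatewise order $\preceq$ and the norm $\|(x,x^*)\|_1=|x|+|x^*|$, and we set
$$s(x,x^*):=x+x^*.$$
If $p(w)\ge0$, then the coordinates of $w$ do not have opposite signs. Therefore
$$p(w)\ge0\quad\Rightarrow\quad\|w\|_1=|s(w)|, \tag{4.1}$$
and
$$p(w)\ge0\ \text{ and }\ s(w)\ge0\quad\Rightarrow\quad 0\preceq w. \tag{4.2}$$
Intervals are allowed to be unbounded or to consist of one point.

**Proposition 4.1** *Let $A\subset\mathbb R^2$ be nonempty and monotone. Then $A$ is closed if and only if $s(A)$ is closed, and $A$ is connected if and only if $s(A)$ is an interval.*

*Proof.* Applied to differences of points of $A$, (4.1) shows that $s$ maps $A$ isometrically onto $s(A)$. Isometries preserve connectedness and completeness, and a subset of $\mathbb R$ or $\mathbb R^2$ is complete exactly when it is closed. ∎

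**Theorem 4.2 (Bauschke–McLaren–Sendov)** *For a nonempty monotone set $A\subset\mathbb R\times\mathbb R$, these statements are equivalent:*

(i) $A=G_{F_A}$.

(ii) *$A$ is closed and connected.*

(iii) $A=A^\mu\cap\overline{\operatorname{conv}}\,A$.

*Proof.* "(i)⇒(ii)": The set $A$ is closed by Proposition 3.1. Suppose that it is not connected. By Proposition 4.1, $s(A)$ is closed and is not an interval, so its complement has a bounded component $\left]s(a),s(b)\right[$ with $a,b\in A$. Write $a=m-u$ and $b=m+u$. Then $m\notin A$, the monotone set $B:=A-m$ contains $\pm u$, and $|s|\ge s(u)>0$ on $B$.

Given $c\in B$, choose $c'\in\{c,-c\}$ with $s(c')\ge s(u)$. Monotonicity gives $4p(u)=p(b-a)\ge0$ and $p(c'-u)=p(c\mp u)\ge0$. By (4.2), $0\preceq u\preceq c'$, and so $p(u)\le p(c')=p(c)$. Thus both $u$ and $-u$ minimize $p$ on $B$. Consequently, for every $h\in Z$,
$$F_B(0)=-p(u)\le\big|[h,u]\big|-p(u)\le F_B(h). \tag{4.3}$$
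Proposition 2.2 gives $m\in G_{F_A}=A$, a contradiction.

"(ii)⇒(iii)": Let $z\in A^\mu\cap\overline{\operatorname{conv}}\,A$. By Proposition 4.1, $s(A)$ is a closed interval. Hence $s^{-1}(s(A))$ is a closed convex superset of $A$, and so it contains $z$. Take $a\in A$ with $s(a)=s(z)$. Since $p(z-a)\ge0$, (4.1) gives $z=a\in A$. The reverse inclusion holds because $A$ is monotone.

"(iii)⇒(i)": This is Theorem 3.3. ∎

**Remark 4.3**

(i) The idea of testing the midpoint of a gap comes from [1, Theorem 8.6]. Here (4.3) takes the place of the subdifferential rule for a supremum that is used there.

(ii) The map $s|_A$ is the inverse of the parameterization of Minty [5]. We need only the elementary identity (4.1), and not Minty's surjectivity theorem.

(iii) A linear map under which $A$ has a closed convex image also appears in [3, Lemma 12]. There $p$ is assumed to vanish on the kernel, and the conclusion is that $F_A\ge p$ on $\overline{\operatorname{conv}}\,A$. In our case $p$ is negative definite on the kernel of $s$, which forces $z=a$ whether or not $A$ has endpoints.

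(iv) The equivalence in Theorem 4.2 fails for $X=\mathbb R^2$; see [1, Example 8.9].
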